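# Minimum Height Decision Trees for Disjunctions of Bounded Hasse Degree: The Approximation Threshold Is 2, Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_\vee$ be the class of all disjunctions of a set of predicates $\mathcal F$, given as a table of $n$ functions on $m$ points. Let $\mathrm{OPT}$ be the minimum height of a decision tree that identifies a hidden function of the class from membership queries. Bshouty and Makhoul gave a polynomial time algorithm with approximation ratio about $d/\log d$, where $d$ is the degree of the Hasse diagram of the class.

We determine how far this ratio can be improved for classes of bounded degree. For every fixed $d$ and $\epsilon>0$, a tree of height at most $\mathrm{OPT}+(1+\epsilon)\log_2 n$ can be constructed in polynomial time. This is a $(2+\epsilon)$-approximation.

Our main result is a matching lower bound. Unless FPT = W[1], for every $\epsilon>0$ there is a constant $d$ such that no polynomial time algorithm achieves ratio $2-\epsilon$ on the classes of Hasse degree at most $d$.

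## 1 Introduction

A learner is given an $n$-element set $A\subseteq\{0,1\}^m$ and has to identify a hidden $a\in A$ by reading its entries one at a time. A strategy for the learner is a decision tree, and the least possible height of such a tree is denoted by $\mathrm{OPT}(A)$. We want to construct a tree of nearly this height in time polynomial in $n$ and $m$.

This paper deals with sets $A$ that contain the zero vector and are closed under bitwise OR. These are exactly the tables of the classes $\mathcal F_\vee$ of disjunctions of predicates, which were studied in [4] for their use in program synthesis. Order $A$ coordinatewise. The *Hasse degree* of $A$ is the largest number of neighbours of an element in the Hasse diagram of this order.

### 1.1 Previous and New Results

For arbitrary sets, the greedy algorithm has ratio $\ln n$ [1, 14], and a logarithmic ratio is necessary unless P = NP [11, 7]. Moshkov [13] bounded $\mathrm{OPT}$ in terms of the extended teaching dimension $\mathrm{ETD}$. For disjunctions, Bshouty et al. [4] obtained the ratio $|\mathcal F|$.

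Bshouty and Makhoul [5] proved that $\mathrm{ETD}(\mathcal F_\vee)$ is at most the Hasse degree $d$, and that Moshkov's algorithm runs in polynomial time on these classes. The resulting tree has height at most $d+(d/\log d)\log n$. We know of no later improvement of the ratio as a function of $d$, and of no inapproximability result for bounded $d$.

A related problem is search in a partial order in which every element may be queried. It is solvable in polynomial time for trees [2], and it has an $O(\log n/\log\log n)$-approximation when there is a maximum element [6].

We first remove the dependence of the ratio on $d$.

**Theorem 1.** *Let $0<\epsilon\le1$, and let $A$ be the table of a class of disjunctions in which every element has at most $d$ immediate descendants. In time $(nm)^{O(d^4/\epsilon^2)}$ one can construct a decision tree for $A$ of height at most*
$$\mathrm{OPT}(A)+(1+\epsilon)\log n\le(2+\epsilon)\mathrm{OPT}(A).$$

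The hypothesis holds when the Hasse degree is at most $d$. By [5], it also holds when $\mathrm{ETD}(\mathcal F_\vee)\le d$. We then show that the constant 2 is best possible.

**Theorem 2.** *Assume FPT $\ne$ W[1]. For every $\epsilon>0$ there is a constant $d$ such that no polynomial time algorithm approximates $\mathrm{OPT}$ within a factor $2-\epsilon$ on the classes of disjunctions of Hasse degree at most $d$.*

Since $\mathrm{OPT}\ge\log n$, Theorem 2 also excludes the bound $\mathrm{OPT}+(1-\epsilon)\log n$, under the same assumption. The degree in Theorem 2 grows very fast with $1/\epsilon$, and we do not determine the best ratio for any particular $d$.

The algorithm is a dynamic program over learners with constant-size memory. Berendsohn and Kozma [3] used this plan for search trees on trees. The new step is a procedure that makes old answers redundant, at a cost of about one query per bit of information gained.

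The lower bound makes the learner pay for almost every bit twice. A string $z$ of $L$ bits can be read directly only after a covering problem is solved. Otherwise the learner spends about $L$ queries to locate $z$ in a product of Hamming balls, and still needs $L$ queries inside that product. The main difficulty is to place a hard covering problem in a lattice of constant degree.

The use of covering problems follows Laber and Nogueira [11]. We rely on two published theorems, stated in Section 5: the "Baby PIH" theorem [10] and the density Hales–Jewett theorem [9, 15]. The projection of the Hales–Jewett cube to the plane is a known device, see Füredi [8]. Hadamard encodings like the one in Appendix A were used in parameterized reductions by Lin [12].

## 2 Definitions and Preliminary Results

In this section we restate the problem for lattices and prove two lemmas.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. An *instance* is a finite lattice $A$ with a set $Q\subseteq A$ of *queries*, such that $Q$ contains the top element $1$ and every element is a meet of queries. The query $q$ is answered *yes* if the hidden element $a$ satisfies $a\le q$. For nonempty $B\subseteq A$, $\mathrm{OPT}(B)$ is the minimum height of a tree that identifies a hidden element of $B$.

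This is the problem of Section 1. In an OR-closed set containing $0$, we have $a_i=0$ iff $a$ is below the largest element whose $i$th entry is $0$. Conversely, the map $a\mapsto([a\not\le q])_{q\in Q}$ is injective, sends the bottom element to $0$, and sends joins to ORs.

Immediate descendants and ascendants are called *lower* and *upper covers*. A lattice is *$d$-bounded* if every element has at most $d$ covers of each kind. Its Hasse degree is then at most $2d$. Recall that a finite poset with a top element and all pairwise meets is a lattice.

### 2.2 Lattices with Few Lower Covers

**Lemma 1.** *Suppose that every element of an instance has at most $d$ lower covers.*

1. *There are no $a_1,\dots,a_{d+1},q_1,\dots,q_{d+1}\in A$ such that $a_i\le q_j$ iff $i\ne j$.*
2. *The meet of any set is the meet of at most $d$ of its members.*
3. *For each $b$, at most $2d$ queries decide whether $a=b$. Also, $\mathrm{OPT}(B)\le2d\log|B|$.*

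*Proof.* (1) Let $b=\bigvee_i a_i$. Each $b\wedge q_i$ is below a lower cover of $b$, so two of them are below the same lower cover. That cover is above all the $a_i$, a contradiction.

(2) Take a minimal subset $\{q_i\}$ with the same meet, let $a_i=\bigwedge_{j\ne i}q_j$, and apply (1).

(3) Ask at most $d$ queries whose meet is $b$. For each lower cover $b'$ of $b$, also ask a query $q$ with $b'\le q$ and $b\not\le q$, so that $b\wedge q=b'$. The answers show that $a\not\le b$, or that $a$ is below a known lower cover, or that $a=b$.

If $|B|\ge2$, choose $b$ minimal such that more than half of $B$ is below it. Each outcome leaves at most half of $B$, and we repeat. ∎

### 2.3 Substitution

Let $Z\subseteq Q$ be a nonempty antichain. Put $A^{(1)}=A$, and obtain $A^{(h)}$ from $A$ by replacing every $z\in Z$ with a copy of $A^{(h-1)}$. Regard each other element of $A$ as a copy of size one. Elements of different copies are compared as in $A$.

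The queries of $A^{(h)}$ are the tops of the copies of the elements of $Q$, together with the queries inside the copies of $A^{(h-1)}$. In the natural way, $Z^h$ is an antichain of queries of $A^{(h)}$.

**Lemma 2.** *If $A$ is a $d$-bounded instance, then so is $A^{(h)}$, and $|A^{(h)}|\le|A|^h$. Moreover,*

1. *$\mathrm{OPT}(B_1\times\dots\times B_h)=\sum_i\mathrm{OPT}(B_i)$ for nonempty sets $B_i\subseteq Z$;*
2. *$\mathrm{OPT}(A^{(h)})\le h(\mathrm{OPT}(Z)+2d)+2d\log|A|$.*

*Proof.* If $a,b\in A$ are incomparable, the meet of two elements from their copies is the top of the copy of $a\wedge b$. The other meets are evident, and every element is a meet of queries. A cover relation either lies inside a copy, or joins the top of one copy to the bottom of another along a cover relation of $A$. So $A^{(h)}$ is $d$-bounded. The size bound is immediate.

(1) The inequality $\le$ is clear. For the other, use induction on $h$ and then on $|B_1|$. If $|B_1|=1$, only queries inside one copy are useful. Otherwise consider the first query of an optimal tree.

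If it comes from $Q$, it splits $B_1$, and one of the parts has optimum at least $\mathrm{OPT}(B_1)-1$. If it lies in the copy of some $z\in B_1$, the answer no keeps all of $(B_1\setminus\{z\})\times B_2\times\dots\times B_h$. Since $z\in Q$, we have $\mathrm{OPT}(B_1\setminus\{z\})\ge\mathrm{OPT}(B_1)-1$. Induction finishes both cases.

(2) Run an optimal tree for $Z$, and test its output with $2d$ queries. If the test succeeds, continue inside that copy. If it fails, the hidden element is in $A\setminus Z$, and $2d\log|A|$ more queries find it. ∎

## 3 Polynomial Time Approximation Algorithm

In this section we prove Theorem 1. We may assume $n\ge2$.

### 3.1 The Algorithm

A *$K$-cell* is a set of the form
$$C(b,\mathcal N)=\{a\le b:\ a\not\le q\text{ for all }q\in\mathcal N\},\qquad b\in A,\quad \mathcal N\subseteq Q,\quad |\mathcal N|\le K.$$

Consider the following game. The learner holds a $K$-cell, initially $A$. It asks a query, and an adversary picks one of the two parts into which the query splits the cell. If this part has at most one element, the game ends. Otherwise the learner moves to any $K$-cell containing the part.

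Let $\mathcal W_0=\emptyset$. Let $\mathcal W_{j+1}$ consist of the $K$-cells for which some query has this property: each of its two parts has at most one element or lies in a member of $\mathcal W_j$. The learner can force an end within $j$ queries iff $A\in\mathcal W_j$.

The algorithm computes these families until $A\in\mathcal W_j$, which takes time $(nm)^{O(K)}$. Under truthful answers the hidden element always stays in the cell. So running the resulting strategy on each of the $n$ elements gives a decision tree of height at most $j$.

Set
$$\mu=\lceil4d/\epsilon\rceil,\qquad D=\lceil4d(d+1)(\mu+2d)/\epsilon\rceil,\qquad K=d(D+1)+1.$$
It remains to show that a short strategy exists.

### 3.2 A Strategy with Bounded Memory

The learner follows an optimal tree. After a yes to $q$ it replaces $b$ by $b\wedge q$. After a no it adds $q$ to $\mathcal N$.

Whenever $|\mathcal N|$ reaches $K-1$, it performs a *cleanup*. Unless the game ends during it, a cleanup replaces the cell by a subset of it and decreases $|\mathcal N|$ by at least $D$. Thus all elements of the cell always reach the current node of the optimal tree. Consequently there are at most $\mathrm{OPT}(A)$ queries outside cleanups, and at most $\mathrm{OPT}(A)/D$ cleanups.

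**The chain.** Suppose a cleanup starts at $C=C(b_0,\mathcal N)$. As long as $b_{j-1}$ is below no member of $\mathcal N$, each $q\wedge b_{j-1}$ with $q\in\mathcal N$ is below a lower cover of $b_{j-1}$. Choose a lower cover $b_j$ such that
$$q\wedge b_{j-1}\le b_j\quad\text{for at least }D+1\text{ members }q\text{ of }\mathcal N,\tag{1}$$
and a query $q_j$ with $b_j=b_{j-1}\wedge q_j$.

The chain ends below a member of $\mathcal N$. So every $a\in C$ has a *position*
$$\mathrm{pos}(a)=\min\{j:a\not\le q_j\}.$$
To *test $b_j$* means to ask at most $d$ of $q_1,\dots,q_j$ whose meet is $q_1\wedge\dots\wedge q_j$. This is possible by Lemma 1. The test succeeds if all answers are yes.

The cleanup asks only queries $q_j$. Let $b$ be the meet of $b_0$ and those answered yes so far. Let $\iota$ be the least index answered no, or $\infty$ if there is none. The learner holds the cell $C(b,\mathcal N\cup\{q_\iota\})$, with $q_\infty$ omitted. This cell is contained in
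$$S=\{a\in C:\ a\le b,\ \mathrm{pos}(a)\le\iota\},$$
and $S$ never grows.

**A phase.** Sort $S$ by position, and mark the positions of the elements of rank $\lceil i|S|/2^\mu\rceil$ for $1\le i<2^\mu$. Add the marks $0$ and $\infty$, regarded as answered yes and no respectively. At most $|S|/2^\mu$ elements lie strictly between two consecutive marks.

Binary search with $\mu$ queries finds consecutive marks $j<j'$ such that $q_j$ is answered yes and $q_{j'}$ is answered no. This does not require the answers to be monotone. Test $b_j$. If that succeeds and $j'\ne\infty$, test $b_{j'-1}$. The phase uses at most $\mu+2d$ queries and has three possible outcomes.

- **(a)** The test of $b_j$ fails. Then $\iota\le j$ and $b\le q_j$, so all positions in the new $S$ are less than $j$.
- **(b)** The test of $b_j$ succeeds, and either $j'=\infty$ or the second test fails. All positions in the new $S$ are strictly between $j$ and $j'$, so $S$ shrinks by a factor of at least $2^\mu$.
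- **(c)** Both tests succeed. Then $b\le b_{j'-1}$. Also $\iota=j'$, because $j'$ was a position in $S$ and no smaller index was answered no in this phase. By (1), the condition $a\not\le q_{j'}$ makes $D+1$ members of $\mathcal N$ redundant. Replace them by $q_{j'}$ and end the cleanup.

Phases are repeated until (c) occurs or the game ends.

**Lemma 3.** *Outcome (a) occurs at most $d$ times in one cleanup.*

*Proof.* Let $j_1>j_2>\cdots$ be the marks $j$ of these phases. Choose $a_i$ of position $j_i$ in the set $S$ at the start of the corresponding phase. Then $a_i\not\le q_{j_i}$.

For $i<i'$ we have $a_i\le q_{j_{i'}}$, since $j_{i'}<\mathrm{pos}(a_i)$. We also have $a_{i'}\le q_{j_i}$, since $q_{j_i}$ had already been answered yes. Apply Lemma 1(1). ∎

*Proof of Theorem 1.* The cells held outside cleanups and the sets $S$ inside them form one decreasing sequence. Hence at most $(\log n)/\mu$ phases have outcome (b) without ending the game. Each cleanup has at most $d+1$ other phases. Using $\mathrm{OPT}(A)\le2d\log n$, the number of queries is at most
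$$\mathrm{OPT}(A)+(\mu+2d)\left(\frac{\log n}{\mu}+\frac{(d+1)\,2d\log n}{D}\right)\le\mathrm{OPT}(A)+(1+\epsilon)\log n.\qquad∎$$

## 4 Hiding a Set System in a Lattice

In this section we build a lattice of bounded degree in which prescribed sets can be queried. The other elements of the lattice will give the learner little more than binary search along a prescribed order.

Let $\mathcal S$ be a family of subsets of a nonempty finite set $U$ that contains $\emptyset$ and all singletons. A *representation* of dimension $\rho$ is a map $v:U\to\mathbb Z^\rho$ such that every $S\in\mathcal S$ is the preimage of a linear subspace of $\mathbb Q^\rho$.

**Lemma 4.** *Suppose $\mathcal S$ has a representation of dimension $\rho$ with entries of absolute value at most $M$. Let $\omega:U\to[\Omega]$ be any map. There is a $3(\rho+1)2^\rho$-bounded lattice $H$, with pairwise incomparable elements $\hat u$ for $u\in U$, such that:*

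1. *For $S\in\mathcal S\cup\{U\}$ and $\theta\in[\Omega]$ there is an element $[S,\theta]$ with*
$$\hat u\le[S,\theta]\iff u\in S\text{ and }\omega(u)\le\theta.$$
2. *For every $f\in H$ and nonempty $U'\subseteq U$ there are an integer $\theta$ and a set $S\in\mathcal S$ with $U'\not\subseteq S$, such that for all $u\in U'$,*
$$\omega(u)<\theta-1\ \Rightarrow\ \hat u\le f,\qquad\qquad \omega(u)>\theta\text{ and }u\notin S\ \Rightarrow\ \hat u\not\le f.$$

*For fixed $\rho$, the lattice is constructed in time polynomial in $|U|,|\mathcal S|,M$ and $\Omega$.*

*Proof.* Call $U$ and all intersections of members of $\mathcal S$ *closed*. A closed set $F$ is the preimage of the span of $v(F)$. So a chain of closed sets has at most $\rho+1$ members.

**Subgroups.** Let $\nu$ be least with $2^\nu>\rho!M^\rho$. Let $\langle F\rangle$ be the subgroup of $(\mathbb Z/2^\nu)^\rho$ generated by $v(F)$. For closed $F$,
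$$v(u)\in\langle F\rangle\iff u\in F.\tag{2}$$
Indeed, let $u\notin F$. Choose from $v(F)$ a basis of its span, add $v(u)$, and complete with unit vectors to a basis of $\mathbb Q^\rho$. As a function of the column $v(u)$, the determinant is an integer linear form. It vanishes on $v(F)$ and is nonzero modulo $2^\nu$ at $v(u)$.

Let $\Lambda$ be the lattice of subgroups of $\langle U\rangle$. Every subgroup and quotient of $\langle U\rangle$ is an abelian 2-group with at most $\rho$ generators. Such a group has fewer than $2^\rho$ subgroups of index 2, and fewer than $2^\rho$ of order 2. So $\Lambda$ is $2^\rho$-bounded, and $|\Lambda|\le2^{\nu\rho^2}$.

For $a\in\Lambda$, let $F(a)$ be the least closed set containing $\{u:v(u)\in a\}$, and put $\varphi(a)=\langle F(a)\rangle$. The map $\varphi$ is monotone. By (2), it fixes $\langle F\rangle$ for every closed $F$.

Write $a\rhd b$ if
$$b\le a,\qquad b\le\varphi(a),\qquad\varphi(b)\le a.$$
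This relation is preserved when $a$ increases or $b$ decreases. Define
$$H=\{f:[\Omega]\to\Lambda\ :\ f(i)\rhd f(i+1)\text{ for all }i<\Omega\},$$
with the pointwise order.

**$H$ is a lattice.** The constant function $\langle U\rangle$ is its top. Given $f,f'\in H$, define recursively
$$e(i)=f(i)\wedge f'(i)\wedge\bigwedge_{j<i}\varphi(e(j)).$$
Then $e(i+1)\le e(i)$ and $e(i+1)\le\varphi(e(i))$. Further, $\varphi(e(i+1))\le\varphi(f(i+1))\le f(i)$, and likewise for $f'$. Also $\varphi(e(i+1))\le\varphi(e(j))$ for $j<i$. Hence $\varphi(e(i+1))\le e(i)$, and $e\in H$.

Any common lower bound $e'\in H$ of $f$ and $f'$ satisfies $e'(i)\le\varphi(e'(j))$ for $j<i$. Induction on $i$ gives $e'\le e$. So $e$ is the meet.

**Size and degree.** For $f\in H$, the sets $F(f(i))$ form a decreasing chain. So $[\Omega]$ splits into at most $\rho+1$ intervals on which $\varphi(f(i))$ is constant. At an interior point of such an interval, the inequalities $\varphi(f(i+1))\le f(i)\le\varphi(f(i-1))$ force $f(i)$ to equal that constant. Thus $f$ has at most $3(\rho+1)$ constant pieces. Therefore $|H|\le(\Omega|\Lambda|)^{3(\rho+1)}$, and $H$ can be enumerated in the stated time.

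Let $f'<f$, and let $i$ be the last point where they differ. Replace $f(i)$ by a lower cover of it that is above $f'(i)$. The result $f''$ is in $H$, by the monotonicity of $\rhd$ and because $f'$ and $f$ agree after $i$. Moreover $f'\le f''<f$.

So each cover relation of $H$ changes a single value, along a cover relation of $\Lambda$. A single value can be lowered only at the end of a constant piece, and raised only at the beginning of one. This gives the degree bound.

**The two properties.** Let $[S,\theta]$ equal $\langle S\rangle$ at the points up to $\theta$, and the trivial group afterwards. Put $\hat u=[\{u\},\omega(u)]$. These functions are in $H$, and $\hat u\le f$ iff $v(u)\in f(\omega(u))$. Now (2) gives property 1 and the incomparability.

For property 2, let $\theta$ be the first point with $U'\not\subseteq F(f(\theta))$. Choose $S\in\mathcal S$ that contains $F(f(\theta))$ but not $U'$. If there is no such point, take $\theta=\Omega+1$ and $S=\emptyset$.

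Let $u\in U'$ and $i=\omega(u)$. If $i+1<\theta$, then $v(u)\in\varphi(f(i+1))\le f(i)$. If $i>\theta$, then $f(i)\le\varphi(f(\theta))\le\langle S\rangle$, and (2) applies. ∎

## 5 The Lower Bound for Disjunctions of Predicates

In this section we prove Theorem 2.

### 5.1 The Covering Problem

A 2-CSP has $k$ variables over an alphabet $\Sigma$, and constraints on pairs of variables. It is *$R$-list satisfiable* if each variable can be given a list of at most $R$ values so that every constraint is satisfied by some pair from its two lists.

**Baby PIH** [10]. *For every fixed $R$, it is W[1]-hard, with parameter $k$, to distinguish satisfiable 2-CSPs from those that are not $R$-list satisfiable.*

A *line* in $[t]^N$ is a set of $t$ points obtained by fixing a proper subset of the coordinates and letting the others run through $[t]$ together.

**Density Hales–Jewett theorem** [9, 15]. *For every $t$ and $\delta>0$, and all $N$ above a computable bound, every subset of $[t]^N$ of density at least $\delta$ contains a line.*

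In Appendix A we prove the following.

**Lemma 5.** *For every integer $g\ge2$ there are constants $R,p,r$ with the following property. Suppose we are given a 2-CSP with $k$ variables and an integer $\lambda\ge\log|\Sigma|$. Put $\tau=\lambda p^k$. In time polynomial in the input size, $p^k$ and $2^\lambda$, one can construct a set $V$ of $p\tau$ vertices and a nonempty family $\mathcal C$ of at most $k^24^{p\lambda}$ hypergraphs on $V$. Each hypergraph has an edge, all edges have between $1$ and $r$ vertices, and:*

1. *If the 2-CSP is satisfiable, there is $T_0\subseteq V$ of size $\tau$ such that every $c\in\mathcal C$ has a hitting set $T_0\cup T_c$ with $|T_c|\le\tau/g$.*
2. *If it is not $R$-list satisfiable, then for every $T\subseteq V$ with $|T|\le g\tau/24$ there is $c\in\mathcal C$ that has no hitting set $T\cup T'$ with $|T'|\le\tau/24$.*

### 5.2 The Construction

Fix $g$ and apply Lemma 5. Fix $s\ge1$ such that $s+1$ is a power of two and $\log(s+1)\le s/g$. Put
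$$L=3pgs\lambda,\qquad t=\left\lfloor\frac{\tau}{24L}\right\rfloor=\left\lfloor\frac{p^{k-1}}{72gs}\right\rfloor.$$
By adding unused variables we may assume $t\ge2$. Then
$$tL\le\tau/24,\qquad\tau/t\le48L.\tag{3}$$

Below, $O(\cdot)$ hides constants that depend only on $g$, and $o(L)$ refers to $\lambda\to\infty$ with $g$ and $k$ fixed. All estimates are effective, so the inequalities we use hold once $\lambda\ge\lambda_0(k)$, for a computable function $\lambda_0$. We take $\lambda=\max(\lceil\log|\Sigma|\rceil,\lambda_0(k))$. In particular, $\lceil\log|\mathcal C|\rceil\le L/g$.

**Lines.** Identify $V$ with a subset of $[t]^N$, where $t^N\le t|V|$. Given $T\subseteq V$, remove lines from it as long as possible. Since $t$ does not depend on $\lambda$, the density Hales–Jewett theorem leaves $o(L)$ points. So $T$ has a *line cover* consisting of at most $|T|/t$ disjoint lines and $o(L)$ further lines.

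For $w=(w_0,\dots,w_{N-1})\in[t]^N$ and $\xi=2t^2$, let
$$\pi(w)=\Big(1,\ \sum_iw_i\xi^i,\ \sum_iw_i\xi^{Ni}\Big).$$
If $\alpha=w'-w$ and $\beta=w''-w$, then
$$\det(\pi(w),\pi(w'),\pi(w''))=\sum_{i,j}(\alpha_i\beta_j-\beta_i\alpha_j)\,\xi^{i+Nj}.$$
The exponents are distinct, and the coefficients have absolute value less than $\xi$. So the determinant is zero iff $w,w',w''$ are collinear. Hence for every line $\ell$ there is a linear form $\psi_\ell$ on $\mathbb Q^3$ such that $\psi_\ell(\pi(w))=0$ iff $w\in\ell$.

**Strings.** In the Boolean lattice $\{0,1\}^{2s}$, identify $z\in\{0,1\}^s$ with $(z,\bar z)$. These elements form an antichain. Take as queries this antichain, the top, and the lower covers of the top. The last kind read single bits of $z$, so $\mathrm{OPT}(\{0,1\}^s)=s$. A Hamming ball of radius one also has optimum $s$, because a query splits off at most one of its $s+1$ elements.

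Let $\Gamma$ be the $(L/s)$-fold substitution of this instance. It is $2s$-bounded, has size $2^{O(L)}$, and contains $\{0,1\}^L$ as an antichain of queries.

The Hamming code partitions $\{0,1\}^s$ into balls of radius one. The products of these balls, which we call *boxes*, partition $\{0,1\}^L$. Number them $1,\dots,X$. Here $X$ is a power of two and $\log X\ge L-L/g$. By Lemma 2,
$$\mathrm{OPT}(\{0,1\}^L)=L,\qquad\mathrm{OPT}(B)=L\ \text{ for every box }B.\tag{4}$$

**The hidden set system.** Let $U$ be the set of tuples
$$u=(c_1,x_1,e_1,\dots,c_g,x_g,e_g),$$
where $c_j\in\mathcal C$, $x_j\in[X]$, and $e_j$ is an edge of $c_j$. Let $\omega(u)\in[\Omega]$ be the lexicographic rank of $(c_1,x_1,\dots,c_g,x_g)$, where $\Omega=(|\mathcal C|X)^g$. Let $\mathcal S$ consist of $\emptyset$, the singletons, and the sets
$$S_{\ell,J}=\{u:\ \ell\text{ meets }e_j\text{ for some }j\in J\},$$
for all lines $\ell$ and all $J\subseteq[g]$.

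To represent $\mathcal S$, number the elements of $U$ by $\mathrm{id}:U\to[|U|]$. List each $e_j$ as $w_{j1},\dots,w_{jr}$, with repetitions if needed. Put
$$v(u)=(1,\mathrm{id}(u))\otimes\bigotimes_{j,i}\pi(w_{ji}).$$
These vectors are nonzero and pairwise nonparallel, so $\emptyset$ and the singletons are preimages of subspaces. The set $S_{\ell,J}$ is the preimage of the kernel of the linear map that applies $\psi_\ell$ to every factor with $j\in J$, and the identity to the other factors.

The dimension is $2\cdot3^{rg}$, which does not depend on $k$ or $\lambda$. The entries are at most $2^{O(L)}$. Let $H$ be the lattice given by Lemma 4.

**The instance.** Let $P$ consist of the tuples $(f,b_1,\dots,b_g)\in H\times\Gamma^g$ such that, for every $j$,
$$b_j=1\quad\text{or}\quad f\le[S_{\ell,\{j\}},\Omega]\text{ for some line }\ell.$$
The set $P$ contains the top and is closed under meets, so it is a lattice.

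Every cover relation of $P$ is a cover relation of the product. To see this, let $(f',b')<(f,b)$ in $P$. If $f'<f$, choose a lower cover $f''\ge f'$ of $f$. Then $(f'',b)\in P$ and $(f',b')\le(f'',b)<(f,b)$. If $f'=f$, the whole interval between the two elements is in $P$.

Therefore $P$ is $d$-bounded for a constant $d=d(g)$. It is constructed in time $2^{O(L)}$.

Let $W\subseteq P$ be the antichain of all $(\hat u,z_1,\dots,z_g)$ in which each $z_j$ is in box $x_j$. The queries of $P$ are of three kinds.

- *Open queries* $(f,1,\dots,1)$, for all $f\in H$.
- *Gated queries* $([S_{\ell,\{j\}},\Omega],1,\dots,q,\dots,1)$, with a query $q$ of $\Gamma$ in place $j$. Such a query asks whether $\ell$ meets $e_j$ and $z_j\le q$.
- The elements of $W$.

Every element of $P$ is a meet of open and gated queries.

### 5.3 Upper Bound for OPT

**Lemma 6.** *If the 2-CSP is satisfiable, then $\mathrm{OPT}(W)\le(g+98)L$.*

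*Proof.* For each $\ell$ in a line cover of $T_0$, ask whether $u\in S_{\ell,[g]}$. By (3), this takes at most $48L+o(L)$ queries. The edges of $u$ have at most $rg$ vertices in total, and all but $o(L)$ of the lines are disjoint. So only $o(L)$ lines are answered yes. Call them *live*.

For $j=1,\dots,g$, do the following.

1. Find $c_j$ by binary search with the queries $[U,\theta]$. Since all earlier $c_i$ and $x_i$ are known, this takes at most $L/g$ queries.
2. Ask whether $u\in S_{\ell,\{j\}}$, for the live lines and for a line cover of $T_{c_j}$. This takes at most $48L/g+o(L)$ queries. Since $T_0\cup T_{c_j}$ hits $e_j$, some line is answered yes.
3. Use the queries gated by this line to find $z_j$, and with it $x_j$. By (4), this takes $L$ queries.

Now only the edges are unknown, so at most $|V|^{rg}$ candidates remain. By Lemma 1, another $o(L)$ queries suffice. The total is at most $(g+97)L+o(L)$. ∎

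### 5.4 Lower Bound for OPT

**Lemma 7.** *If the 2-CSP is not $R$-list satisfiable, then $\mathrm{OPT}(W)\ge(2g-2)L$.*

*Proof.* The adversary plays $g$ rounds. Each round lasts for $L'=\log X-2$ *counted* queries. During round $j$ it maintains:

- fixed values $c_i,x_i,e_i$ for $i<j$, and a fixed $c_j$;
- for each $i<j$, a nonempty subset $B_i$ of box $x_i$;
- an interval $I\subseteq[X]$;
- a set $T\subseteq V$, which is empty at the start of the game.

A *candidate* is an element of $W$ that agrees with the fixed values, has $z_i\in B_i$ for $i<j$, has $x_j\in I$, and has $e_j,\dots,e_g$ disjoint from $T$. All candidates will be consistent with all answers.

At the start of round $j$, the adversary sets $I=[X]$ and chooses $c_j$ by applying Lemma 5(2) to the current $T$. It answers as follows.

*An open query $f$ (counted).* Apply Lemma 4(2) to the set $U'$ of tuples with the fixed edges $e_1,\dots,e_{j-1}$. This gives $\theta$ and $S$.

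There is a line $\ell$ that meets one of $e_j,\dots,e_g$ for every $u\in S\cap U'$. This is clear if $|S|\le1$. If $S=S_{\ell,J}$, then $\ell$ meets no fixed edge with index in $J$, since $U'\not\subseteq S$.

With $c_1,x_1,\dots,c_j$ fixed, consecutive values of $x_j$ correspond to consecutive intervals of values of $\omega$. Delete from $I$ the at most two values whose intervals contain $\theta-1$ or $\theta$. The remaining values lie either before $\theta-1$ or after $\theta$, and the adversary keeps the larger side. If this is the earlier side, it answers yes. Otherwise it adds $\ell\cap V$ to $T$ and answers no.

*A gated query with line $\ell$ and place $i\ge j$ (counted).* Add $\ell\cap V$ to $T$ and answer no.

*An element of $W$ (counted).* Add a vertex of its $j$th edge to $T$ and answer no.

*A gated query with place $i<j$ (not counted).* If its line misses $e_i$, answer no. Otherwise it acts on $B_i$ as a query of $\Gamma$. Keep a nonempty part with optimum at least $\mathrm{OPT}(B_i)-1$, and answer accordingly.

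A counted query decreases $|I|+2$ by a factor of at most two, so $I$ stays nonempty. It also adds at most $t$ vertices to $T$. By (3), a round adds at most $\tau/24$ vertices, and $|T|\le g\tau/24$ throughout. By the choice of $c_j$, some edge of $c_j$ is disjoint from $T$ at every moment of round $j$.

At the end of the round, the adversary fixes such an edge $e_j$ and any $x_j\in I$, and lets $B_j$ be the whole box $x_j$. These choices only restrict the set of candidates.

The same choices could be made at any earlier moment, for the current round and then for all later rounds. So while the rounds last there is a candidate, and varying its $z_g$ inside the box gives another. The learner therefore cannot stop before the end of round $g$.

After round $g$ the tuple $u$ is fixed, so open queries give no information. Gated queries are treated as in the last case above. If an element of $W$ is asked while some $|B_i|\ge2$, the adversary deletes its $i$th string from $B_i$ and answers no. Since strings are queries of $\Gamma$, this decreases $\mathrm{OPT}(B_i)$ by at most one. None of these queries is counted.

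By (4), each $\mathrm{OPT}(B_i)$ starts at $L$, and it must reach $0$. Counted queries do not change these values, and any other query decreases at most one of them, by at most one. The number of queries is thus at least
$$gL'+gL\ge(2g-1)L-2g\ge(2g-2)L.\qquad∎$$

### 5.5 Proof of Theorem 2

Since $\log|P|=O(L)$, there is a constant $h=h(g)$ with $2d\log|P|\le hL$. We may also assume $L\ge2d$. Let $A=P^{(h)}$, where the substitution is made at the antichain $W$.

By Lemma 2 and Section 2.1, $A$ is a class of disjunctions of Hasse degree at most $2d(g)$. By Lemmas 2, 6 and 7:

- if the 2-CSP is satisfiable, then $\mathrm{OPT}(A)\le(g+100)hL$;
- if it is not $R$-list satisfiable, then $\mathrm{OPT}(A)\ge\mathrm{OPT}(W^h)\ge(2g-2)hL$.

The table of $A$ has size $2^{O(L)}\le(2^{\lambda_0(k)}|\Sigma|)^{O(1)}$, where the exponent depends only on $g$. It is constructed in time polynomial in this quantity and the input size.

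Choose $g$ with $(2g-2)/(g+100)>2-\epsilon$. A polynomial time $(2-\epsilon)$-approximation for Hasse degree at most $2d(g)$ would distinguish the two cases in FPT time. By Baby PIH, this implies FPT = W[1]. ∎

## References

1. E. Arkin, H. Meijer, J. Mitchell, D. Rappaport, S. Skiena. Decision trees for geometric models. *Int. J. Comput. Geom. Appl.*, 1998.
2. Y. Ben-Asher, E. Farchi, I. Newman. Optimal search in trees. *SIAM J. Comput.*, 1999.
3. B. Berendsohn, L. Kozma. Splay trees on trees. SODA 2022. arXiv:2010.00931.
4. N. Bshouty, D. Drachsler-Cohen, M. Vechev, E. Yahav. Learning disjunctions of predicates. COLT 2017. arXiv:1706.05070.
5. N. Bshouty, W. Makhoul. On polynomial time constructions of minimum height decision tree. ISAAC 2018. arXiv:1802.00233.
6. D. Dereniowski. Edge ranking and searching in partial orders. *Discrete Appl. Math.*, 2008.
7. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
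8. Z. Füredi. Maximal independent subsets in Steiner systems and in planar sets. *SIAM J. Discrete Math.*, 1991.
9. H. Furstenberg, Y. Katznelson. A density version of the Hales–Jewett theorem. *J. Anal. Math.*, 1991.
10. V. Guruswami, X. Ren, S. Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. CCC 2024.
11. E. Laber, L. Nogueira. On the hardness of the minimum height decision tree problem. *Discrete Appl. Math.*, 2004.
12. B. Lin. Constant approximating $k$-clique is W[1]-hard. STOC 2021.
13. M. Moshkov. Conditional tests. *Problemy Kibernetiki*, 1983.
14. M. Moshkov. Greedy algorithm of decision tree construction for real data tables. *Transactions on Rough Sets I*, 2004.
15. D. H. J. Polymath. A new proof of the density Hales–Jewett theorem. *Ann. of Math.*, 2012.

## Appendix A

In this appendix we prove Lemma 5. Put $R=8g^3$ and $\beta=1/(8g^4)$. Let $p\ge4^{1/\beta}$ be a prime, and let $r=4p^2$.

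**A code.** Choose greedily a map $E:\Sigma\to\mathbb F_p^\lambda$ such that any two codewords agree in at most $\beta\lambda$ places. This is possible because each chosen word excludes at most $2^\lambda p^{(1-\beta)\lambda}\le p^\lambda/2^\lambda$ words.

A *list system* is a sequence $\mathcal L=(\mathcal L_y)_{y\in[\lambda]}$ of subsets of $\mathbb F_p$, each of size at most $4g^2$. Note that $4g^2<p$. A value $a\in\Sigma$ is *near* $\mathcal L$ if $E(a)_y\in\mathcal L_y$ for at least $\lambda/g$ places $y$.

At most $R$ values are near $\mathcal L$. Otherwise $R+1$ of them would give at least
$$(R+1)\left(\frac1g-\frac{R\beta}2\right)\lambda=\frac{(R+1)\lambda}{2g}>4g^2\lambda$$
distinct pairs $(y,E(a)_y)$ with $E(a)_y\in\mathcal L_y$.

**The hypergraphs.** Let $V_y=\{y\}\times\mathbb F_p^k\times\mathbb F_p$ and $V=\bigcup_yV_y$. For $\sigma\in\mathbb F_p^k$, put
$$G_y(\sigma)=\{(y,\alpha,\alpha\cdot\sigma):\alpha\in\mathbb F_p^k\}.$$

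A *challenge* consists of two variables $i,j$ and two list systems $\mathcal L^i,\mathcal L^j$, such that some constraint on $(i,j)$ has no satisfying pair $(a,a')$ with $a$ near $\mathcal L^i$ and $a'$ near $\mathcal L^j$. There are at most $k^24^{p\lambda}$ challenges. We may assume that the 2-CSP has a constraint, and then empty lists give a challenge.

Each challenge defines a hypergraph of $\mathcal C$. Its edges are, for every $y$, all subsets of $V_y$ of size at most $r$ that meet $G_y(\sigma)$ whenever $(\sigma_i,\sigma_j)\notin\mathcal L^i_y\times\mathcal L^j_y$. Such vectors $\sigma$ exist, so edges are nonempty. The set $\{y\}\times\{0\}\times\mathbb F_p$ is always an edge. Exhaustive enumeration constructs $\mathcal C$ in the stated time.

**Proof of part 1.** Let $a_1,\dots,a_k$ be a satisfying assignment. Put
$$\sigma^y=(E(a_1)_y,\dots,E(a_k)_y),\qquad T_0=\bigcup_yG_y(\sigma^y).$$
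In any challenge, $a_i$ is not near $\mathcal L^i$ or $a_j$ is not near $\mathcal L^j$. So $(\sigma^y_i,\sigma^y_j)\in\mathcal L^i_y\times\mathcal L^j_y$ for fewer than $\lambda/g$ places $y$. At all other places, $T_0$ hits every edge. At each exceptional place, add a set $G_y(\sigma)$ with $\sigma_i\notin\mathcal L^i_y$. This gives a hitting set and adds at most $\tau/g$ vertices.

**Proof of part 2.** Let $|T|\le g\tau/24$. For a variable $i$, let $\delta_i$ be the $i$th unit vector. Partition $V_y$ into the $p^{k-1}$ *planes*
$$\{(y,\alpha+x\delta_i,b):x,b\in\mathbb F_p\},\qquad\alpha_i=0.$$
The set $G_y(\sigma)$ meets each of these planes in an affine line of slope $\sigma_i$.

Call a plane *light* if it has at most $gp/4$ points of $T$. Call a nonvertical affine line *rich* if it lies in a light plane and has at least $p/2$ points of $T$. A plane has fewer than $g$ rich lines, since $g$ of them would contain at least $gp/2-\binom g2>gp/4$ points of $T$.

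Let $\mathcal L^i_y$ consist of the slopes that occur as the slope of a rich line in at least a $1/(4g)$ fraction of the planes. Then $|\mathcal L^i_y|\le4g^2$. So every variable has a list system, with at most $R$ values near it. Since the 2-CSP is not $R$-list satisfiable, some pair $i,j$ forms a challenge with these systems. Let $c$ be its hypergraph.

Now let $|T'|\le\tau/24$. By Markov's inequality, there is a place $y$ with
$$|T\cap V_y|\le gp^k/8\qquad\text{and}\qquad|T'\cap V_y|\le p^k/8.$$
Consider the planes of $V_y$ for the variable $i$. At least half of them are light, and at most a quarter have $p/2$ or more points of $T'$. So at least a quarter are *good*, meaning that they are light and have fewer than $p/2$ points of $T'$.

Take a good plane $P_1$. Its rich lines have fewer than $g$ slopes outside $\mathcal L^i_y$. Each of these slopes belongs to a rich line in less than a $1/(4g)$ fraction of the planes. Hence some good plane $P_2$ has no rich line with any of these slopes.

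If $\sigma_i\notin\mathcal L^i_y$, then one of the lines $G_y(\sigma)\cap P_1$ and $G_y(\sigma)\cap P_2$ is not rich. That line has fewer than $p/2$ points of $T$ and fewer than $p/2$ points of $T'$, so it has a point outside $T\cup T'$.

Choose planes $P_3,P_4$ in the same way for the variable $j$. The set
$$(P_1\cup P_2\cup P_3\cup P_4)\setminus(T\cup T')$$
has at most $r$ points, and it meets $G_y(\sigma)$ whenever $(\sigma_i,\sigma_j)\notin\mathcal L^i_y\times\mathcal L^j_y$. It is therefore an edge of $c$ that $T\cup T'$ does not hit. ∎
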